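# Second-Order Jets of Metrically Subregular Constraint Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphical derivative of the normal cone mapping to a conic constraint set is computed from two derivatives of the constraint mapping at one point. The underlying *metric subregularity constraint qualification* (MSCQ), however, concerns a whole neighborhood. We ask which pairs of derivatives can belong to a system satisfying MSCQ or *Robinson stability*. For cones with nonempty interior we give a pointbased necessary and sufficient condition and compute the least attainable modulus. For second-order cone systems the condition reduces to an upper Lipschitzian property found by Gfrerer and Mordukhovich, while for semidefinite systems it is strictly stronger. For nonlinear programs with arbitrary equations we obtain a finite criterion that includes a constant rank condition. There the subregular system can be chosen of class $C^{2,1}$, but not always $C^3$. We also characterize the mappings that arise as graphical derivatives.

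## 1. Introduction and Initial Discussions

Consider the *parametric constraint system*
$$g(p,x)\in C,\qquad z=(p,x)\in Z:=P\times X,\tag{1.1}$$
near a feasible point, which we place at the origin. Let $g$ be $C^2$-smooth and let $C$ be *$C^2$-cone reducible* at $g(0)$. Thus $C$ agrees locally with $h^{-1}(K)$, where $K\subset E$ is a closed convex cone and $h$ is a $C^2$ submersion vanishing at $g(0)$. With $G:=h\circ g$, the system becomes
$$G(z)\in K,\qquad G(0)=0.\tag{1.2}$$
Its *second-order jet* $(A,Q)$ and its linearized cone $T$ are given by
$$A:=\nabla G(0),\qquad Q(v):=\tfrac12\nabla^2G(0)(v,v),\qquad T:=A^{-1}(K).$$

Gfrerer and Mordukhovich [5] computed graphical derivatives of the normal cone mappings associated with (1.1) under MSCQ and its parametric counterpart, Robinson stability (RS). Their formulas involve only the jet. The link between hypothesis and formulas is [5, Proposition 3.1], whose proof shows that MSCQ yields $\kappa>0$ with
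$$\operatorname{dist}\big(w;\{w'\mid Aw'+Q(v)\in T_K(Av)\}\big)\le\kappa\operatorname{dist}\big(Aw+Q(v);T_K(Av)\big)\tag{UL}$$
for all $v\in T$ and $w\in Z$. We call this the *upper Lipschitzian property* of the jet.

*Is (UL) everything that MSCQ says about the jet?* Call $(A,Q)$ *completable* if it is the jet of some $C^2$ mapping satisfying MSCQ. A characterization of completable jets is the strongest possible second-order necessary condition for MSCQ.

Testing the Taylor polynomial does not settle the matter. The system
$$-z_1^2\le z_2\le z_1^2,\qquad z_1z_2\le0$$
violates MSCQ along $(t,t^2)$, but satisfies it once the last constraint is replaced by $z_1z_2\le\|z\|^3$.

Apart from [5], the closest earlier work is that of Gfrerer [3]. He derived necessary and sufficient second-order conditions for subregularity that differ mainly by a strict versus a nonstrict inequality. Property (UL) was extended to more general sets in [6, 10], and first-order estimates of the modulus appear in [9]. I am not aware of earlier work on the converse problem of constructing a subregular system with a prescribed jet.

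Our answers are as follows.

- If $\operatorname{int}K\ne\emptyset$, a jet is completable exactly when (UL) holds uniformly with $T_K(Av)$ replaced by all *limiting tangent sets*. The best constant is the least modulus of a completion (Theorem 4.1).
- Property (UL) itself suffices for products of second-order cones, and for any solid cone when $T$ is polyhedral (Theorem 4.2). It does not suffice once a $3\times3$ semidefinite block is present (Example 4.3).
- In nonlinear programming, a jet is completable exactly when Gfrerer's nonstrict inequality holds together with a second-order constant rank condition (Theorem 5.1). The latter is automatic without equations, but does not follow from (UL) in general.

Section 2 collects the reductions and tools. Section 3 treats jets of any order, and Sections 4 and 5 contain the second-order criteria. Section 6 addresses the inverse problem for graphical derivatives, and Section 7 records what remains open.

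All spaces are Euclidean and are identified with their duals. We write $K^*$ for the polar cone and $\Pi_S$ for the projection onto a closed convex set $S$. The conventions are $\operatorname{dist}(w;\emptyset)=\infty$, $1/0=\infty$ and $\sup\emptyset=0$. Other notation follows [11].

## 2. Standing Assumptions and Preliminaries

Throughout, $K\ne E$ is a closed convex cone and all constraint mappings vanish at the origin. Put $\Omega:=G^{-1}(K)$ and $\Gamma(p):=\{x\mid(p,x)\in\Omega\}$. MSCQ and RS mean, respectively, that for some $\kappa$
$$\operatorname{dist}(z;\Omega)\le\kappa\operatorname{dist}(G(z);K),\qquad \operatorname{dist}(x;\Gamma(p))\le\kappa\operatorname{dist}(G(p,x);K)$$
near the origin. Two elementary observations will be used.

**(O1)** If $W\colon Z\to Z$ is quadratic, composition with $z\mapsto z+W(z)$ changes the jet to $(A,Q+AW)$. It preserves MSCQ, the smoothness class and (UL).

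**(O2)** Let $L$ be a subspace with $\operatorname{dist}(z;L)\le c\operatorname{dist}(G(z);K)$ near the origin. Then MSCQ holds for $G$ if and only if it holds for $G|_L$, as is seen by projecting $z$ onto $L$.

**Proposition 2.1 (reductions).**

**(i)** *Each of MSCQ and RS holds for (1.1) if and only if it holds for (1.2). Every $C^2$ mapping with the same jet as $G$ has the form $h\circ\tilde g$, where $\tilde g$ has the same second-order jet as $g$.*

**(ii)** *RS holds if and only if MSCQ holds and $T$ projects onto $P$.*

**(iii)** *Suppose that $\operatorname{rge}A+\operatorname{span}K=E$. Put $L:=A^{-1}(\operatorname{span}K)$, and choose a quadratic $W$ such that $Q+AW$ takes values in $\operatorname{span}K$. Then $(A,Q)$ is completable if and only if $(A,Q+AW)|_L$ is completable as a jet into $\operatorname{span}K$. Property (UL) passes to this restriction.*

**Proof.** (i) Extend $h$ to a local $C^2$ diffeomorphism $(h,h')$. It carries $C$ locally onto the product of $K$ with a linear space, so the two residuals are comparable. Given $\tilde G$, take $\tilde g:=(h,h')^{-1}\circ(\tilde G,h'\circ g)$.

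(ii) RS implies MSCQ. It also gives $\operatorname{dist}(0;\Gamma(tq))=O(t)$, and hence a vector $(q,u)\in T$ for every $q\in P$. Conversely, MSCQ gives $N_\Omega(0)\subset A^*K^*\subset T^*$ by [4, Lemma 2.1]. If $T$ projects onto $P$, then $(p^*,0)\in N_\Omega(0)$ forces $p^*=0$. By the Mordukhovich criterion [11, Theorem 9.40], $\Gamma$ has the Aubin property with some constant $\ell$. Hence $\operatorname{dist}(x;\Gamma(p))\le(1+\ell)\operatorname{dist}((p,x);\Omega)$ locally, which gives RS.

(iii) By (O1), assume $W=0$. Let $\pi$ be the projection onto $(\operatorname{span}K)^\perp$, and let $R$ be a right inverse of $\pi A$. For a completion $G$, the local diffeomorphism
$$\Phi(z):=z+R\pi(G(z)-Az)=z+o(\|z\|^2)$$
satisfies $\pi A\Phi=\pi G$. Replacing $G$ by $G\circ\Phi^{-1}$, we get $\pi G=\pi A$. Conversely, a completion on $L$ with remainder $\varrho$ extends to $G(z):=Az+Q(z)+\varrho(\Pi_Lz)$, again with $\pi G=\pi A$. In both directions (O2) applies. The last assertion holds because the solution sets in (UL) lie in $L$. $\square$

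By (ii), every criterion below becomes a criterion for completion to a *Robinson stable* system upon adding that $T$ projects onto $P$. By (iii), the criteria for solid cones also cover additional equations with independent gradients.

The next lemma is a quantitative form of the duality in [5, Proposition 3.2].

**Lemma 2.2 (bounded multipliers).** *Assume (UL). For $v\in T$ and $\mu\in K^*\cap\{Av\}^\perp$ there is $\nu\in K^*$ such that*
$$A^*\nu=A^*\mu,\qquad\|\nu\|\le\kappa\|A^*\mu\|,\qquad\langle\nu,Q(v)\rangle\ge\langle\mu,Q(v)\rangle.$$

**Proof.** Let $S$ be the set of $\nu\in T_K(Av)^*=K^*\cap\{Av\}^\perp$ with $\|\nu\|\le\kappa\|A^*\mu\|$. The function $w\mapsto\langle\mu,Aw+Q(v)\rangle$ is nonpositive on the solution set in (UL). Hence, for every $w$,
$$\langle\mu,Aw+Q(v)\rangle\le\kappa\|A^*\mu\|\operatorname{dist}(Aw+Q(v);T_K(Av))=\max_{\nu\in S}\langle\nu,Aw+Q(v)\rangle.$$
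Since $S$ is compact and convex, the minimax theorem gives one $\nu\in S$ with $\langle\nu-\mu,Aw+Q(v)\rangle\ge0$ for all $w$. This is the assertion. $\square$

From here through Section 4, assume that $K$ is *solid* and fix $e\in\operatorname{int}K$. Define
$$\mathcal B:=\{\mu\in K^*\mid\langle\mu,e\rangle=-1\},\qquad\lambda(y):=\max_{\mu\in\mathcal B}\langle\mu,y\rangle,\qquad r(y):=\max\{\lambda(y),0\}.$$
The set $\mathcal B$ is compact, and $r(y)=\min\{t\ge0\mid y+te\in K\}$ is comparable to $\operatorname{dist}(y;K)$. In particular, $\operatorname{dist}(y;K)\le\|e\|r(y)$. For the usual choices of $e$, the number $r(y)$ is the largest violation of an inequality or of an eigenvalue sign. Let $\operatorname{subreg}G$ be the infimum of those $\kappa>0$ for which $\operatorname{dist}(z;\Omega)\le\kappa\,r(G(z))$ near the origin.

Denote by $\mathcal B(y)$ the set of maximizers defining $\lambda(y)$. A *violating sequence* for $G$ is a sequence $(z_j,\mu_j)\to(0,\mu)$ with
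$$\rho_j:=\lambda(G(z_j))>0,\qquad\mu_j\in\mathcal B(G(z_j)).$$
Since $\lambda(y+te)=\lambda(y)-t$ and $\mathcal B(y+te)=\mathcal B(y)$, the following holds for every function $\sigma\ge0$:
$$\text{the violating sequences for }G+\sigma e\text{ are those for }G\text{ with }\rho_j>\sigma(z_j).\tag{2.1}$$

Part (ii) of the next lemma is the known outer subdifferential estimate [2, 7].

**Lemma 2.3 (moduli and violating sequences).** *Let $G$ be $C^1$-smooth with $\nabla G(0)=A$.*

**(i)** *Suppose that a violating sequence admits points $z_j'$ with*
$$\|z_j'-z_j\|\le(\kappa+o(1))\rho_j,\qquad r(G(z_j'))\le(\theta+o(1))\rho_j.$$
*Then $\kappa\|A^*\mu\|\ge1-\theta$.*

**(ii)** *We have $\operatorname{subreg}G\le\sup1/\|A^*\mu\|$, the supremum being taken over all violating sequences.*

**Proof.** For (i), divide
$$(1-\theta-o(1))\rho_j\le\langle\mu_j,G(z_j)-G(z_j')\rangle\le(\|A^*\mu_j\|+o(1))\|z_j-z_j'\|$$
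by $\rho_j$ and pass to the limit.

For (ii), let $\kappa$ exceed the supremum. By compactness, there is a closed ball about the origin on which $\|\nabla G(z')^*\mu\|>1/\kappa$ whenever $z'$ is infeasible and $\mu\in\mathcal B(G(z'))$. For small $z$, minimize $r(G(\cdot))+\|\cdot-z\|/\kappa$ over this ball. A minimizer $z'$ satisfies $\|z'-z\|\le\kappa r(G(z))$, so it is interior. If it were infeasible, the optimality condition would give $\mu\in\mathcal B(G(z'))$ with $\|\nabla G(z')^*\mu\|\le1/\kappa$. Thus $z'\in\Omega$. $\square$

## 3. Subregular Completions of Jets of Any Order

Let $k\ge1$, and let $F$ be a polynomial mapping of degree at most $k$ with $F(0)=0$ and $\nabla F(0)=A$. A *completion* of $F$ is a $C^k$ mapping $G=F+o(\|z\|^k)$. Define
$$\kappa_k(F):=\sup\Big\{\frac1{\|A^*\mu\|}\ \Big|\ (z_j,\mu_j)\to(0,\mu)\text{ is violating for }F,\ \liminf_j\frac{\rho_j}{\|z_j\|^k}>0\Big\}.$$
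The sets $\{r(F(z))\le\varepsilon\|z\|^k\}$ are analogues of Kuo's horn neighborhoods [8]. In his theory, behavior inside a horn governs all completions of a jet. Here the behavior outside the horns determines the best completion.

**Theorem 3.1 (least modulus of a completion).** *Every completion $G$ of $F$ satisfies $\operatorname{subreg}G\ge\kappa_k(F)$. If $\kappa_k(F)<\infty$, equality holds for a completion $F+\sigma e$ with $\sigma\ge0$.*

**Proof.** Let $\kappa>\operatorname{subreg}G$, and take a sequence from the definition of $\kappa_k(F)$. Then $r(G(z_j))=(1+o(1))\rho_j$. A point $z_j'\in G^{-1}(K)$ nearest to $z_j$ satisfies $\|z_j'-z_j\|\le(\kappa+o(1))\rho_j$ and $\|z_j'\|\le2\|z_j\|$. Therefore $r(F(z_j'))=o(\|z_j\|^k)=o(\rho_j)$. Lemma 2.3(i), applied to $F$, gives the lower bound.

Now let $\kappa_k(F)<\infty$. By compactness of $\mathcal B$, there are radii $a_i\downarrow0$ such that $1/\|A^*\mu\|\le\kappa_k(F)+1/i$ whenever
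$$0<\|z\|\le a_i,\qquad\lambda(F(z))\ge2^{-i}\|z\|^k,\qquad\mu\in\mathcal B(F(z)).$$
Choose a continuous nondecreasing function $\beta$ with $\beta(0)=0$ and $\beta\ge2^{-i}$ on $[a_{i+1},a_i]$. For a smooth probability density $\chi$ supported in $[1,2]$, put
$$\tilde\beta(t):=\int\beta(ts)\chi(s)\,ds\ge\beta(t),\qquad\sigma(z):=\|z\|^k\tilde\beta(\|z\|).$$
The substitution $u=ts$ shows that $\tilde\beta$ is smooth for $t>0$, with $\tilde\beta^{(l)}(t)=O(\beta(2t)t^{-l})$. Hence the derivatives of $\sigma$ of order $l\le k$ are $o(\|z\|^{k-l})$, and $F+\sigma e$ is a completion. By (2.1) and the choice of the radii, each of its violating sequences has $1/\|A^*\mu\|\le\kappa_k(F)$. Lemma 2.3(ii) finishes the proof. $\square$

**Corollary 3.2 (explicit completions).**

**(i)** *If $K$ is semialgebraic and $\kappa_k(F)<\infty$, then $F+\|z\|^{k+\alpha}e$ satisfies MSCQ for all small $\alpha>0$.*

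**(ii)** *If $F$ has a $C^{k,1}$ completion satisfying MSCQ, then $F+M\|z\|^{k+1}e$ satisfies MSCQ for all large $M$.*

**Proof.** (i) Fix $\kappa>\kappa_k(F)$. Let $\beta(t)$ be the supremum of $r(F(z))/\|z\|^k$ over those $0<\|z\|\le t$ for which some $\mu\in\mathcal B(F(z))$ has $\|A^*\mu\|\le1/\kappa$. This function is semialgebraic and tends to zero. Thus, for small $\alpha>0$, we have $\beta(t)\le t^\alpha$ near zero. Apply (2.1) and Lemma 2.3(ii).

(ii) Let $G$ be the given completion and let $\kappa>\operatorname{subreg}G$. Suppose that $z$ is small and $\rho:=r(F(z))>M\|z\|^{k+1}$. Since $G-F=O(\|z\|^{k+1})$, for large $M$ a nearest point $z'\in G^{-1}(K)$ satisfies $\|z'-z\|\le2\kappa\rho$ and $r(F(z'))\le\rho/2$. Use (2.1) and both parts of Lemma 2.3. $\square$

## 4. Pointbased Second-Order Criteria

From now on $k=2$ and $F(z)=Az+Q(z)$. For $v\in T$, let $\mathcal D(v)$ be the family of *limiting tangent sets*
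$$D=\lim_jD_j,\qquad D_j:=K-t_j^{-1}Av_j,\qquad T\ni v_j\to v,\quad t_j\downarrow0,$$
with limits in the Painlevé–Kuratowski sense. This family depends only on $K$, $A$ and $v$. The choice $v_j\equiv v$ gives $T_K(Av)$.

Each $D_j$ contains $K$, so every such sequence of sets has a convergent subsequence [11, Theorem 4.18]. Each limit is closed and convex and satisfies $D+K\subset D$.

Put $r_D(y):=\min\{t\ge0\mid y+te\in D\}$. The inequality $r_D(y+y')\le r_D(y)+r(y')$ makes these functions equi-Lipschitz. Moreover, $D_j\to D$ implies $r_{D_j}\to r_D$. Indeed, the upper estimate follows by approximating $y+r_D(y)e$ from $D_j$, and the lower one by taking cluster points. Consequently, every completion $G$ satisfies
$$t_j^{-2}\,r\big(G(t_jv_j+t_j^2w_j)\big)\to r_D(Aw+Q(v))\quad\text{whenever }w_j\to w.\tag{4.1}$$

**Theorem 4.1 (completable jets for solid cones).** *The jet $(A,Q)$ is completable if and only if there is $\kappa>0$ such that*
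$$\operatorname{dist}\big(w;\{w'\mid Aw'+Q(v)\in D\}\big)\le\kappa\,r_D(Aw+Q(v))\tag{4.2}$$
*for all $v\in T$, $D\in\mathcal D(v)$ and $w\in Z$. The infimum of these $\kappa$ equals the minimum of $\operatorname{subreg}G$ over all $C^2$ completions $G$.*

**Proof.** Let $G$ be a completion and let $\kappa>\operatorname{subreg}G$. Fix $v$, $D$, $w$ and sequences generating $D$. There are feasible points $t_jv_j+t_j^2w_j'$ with
$$\|w_j'-w\|\le\kappa t_j^{-2}r\big(G(t_jv_j+t_j^2w)\big).$$
By (4.1), the sequence $w_j'$ is bounded, and any cluster point verifies (4.2).

Conversely, assume (4.2). By Theorem 3.1, it suffices to prove $\kappa_2(F)\le\kappa$. Taking $v=0$ and $D=K$ gives
$$\operatorname{dist}(z;T)\le\kappa\,r(Az).\tag{4.3}$$
Consider a sequence from the definition of $\kappa_2(F)$ and put $t_j:=\|z_j\|$. Passing to a subsequence, let $\rho_j/t_j^2\to c\in(0,\infty]$.

If $c=\infty$, take $z_j':=\Pi_Tz_j$. Then (4.3) gives $\|z_j'-z_j\|\le(\kappa+o(1))\rho_j$, while $r(F(z_j'))=O(t_j^2)=o(\rho_j)$.

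If $c<\infty$, write $z_j=t_jv_j+t_j^2w_j$ with $t_jv_j:=\Pi_Tz_j$. By (4.3), $w_j$ is bounded. Along a subsequence, $v_j\to v$, $w_j\to w$ and $D_j\to D$. Now (4.1) gives $c=r_D(Aw+Q(v))$, so (4.2) provides $w'$ with $Aw'+Q(v)\in D$ and $\|w'-w\|\le\kappa c$. Put $z_j':=t_jv_j+t_j^2w'$. Again $\|z_j'-z_j\|\le(\kappa+o(1))\rho_j$, and $r(F(z_j'))=o(\rho_j)$ by (4.1).

In both cases Lemma 2.3(i) yields $\kappa\|A^*\mu\|\ge1$. $\square$

We next identify two classes in which the single set $T_K(Av)$ is enough.

**Theorem 4.2 (sufficiency of the upper Lipschitzian property).** *Suppose that one of the following holds:*

**(a)** *$K=K_1\times\dots\times K_m$, where every convex subset of the boundary of $K_i$ lies in a ray from the origin. This includes all products of second-order cones and half-lines.*

**(b)** *The cone $T$ is polyhedral.*

*Then $(A,Q)$ is completable if and only if (UL) holds.*

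**Proof.** Necessity is [5, Proposition 3.1]. Assume (UL).

(a) Let $I$ be the set of indices for which $A_iT$ meets $\operatorname{int}K_i$. By summing and scaling, choose $d\in T$ with $A_id-e_i\in K_i$ for all $i\in I$. For $i\notin I$, the cone $A_iT$ lies in a ray.

Fix $v\in T$ and $w\in Z$. Let $D=D^1\times\dots\times D^m\in\mathcal D(v)$ be generated by $v_j$ and $t_j$, and put $\rho:=r_D(Aw+Q(v))$. The points $x_j:=v_j/t_j+w$ satisfy $r(Ax_j+Q(v))\to\rho$. Since $K\subset T_K(Av)$, property (UL) gives $u_j$ with
$$\|u_j\|\le\kappa\|e\|(\rho+o(1)),\qquad A(x_j+u_j)+Q(v)\in T_K(Av).\tag{4.4}$$
Let $u$ be a cluster point of $u_j$, and put $y:=A(w+u)+Q(v)$.

We claim that $y_i\in D^i$ for $i\notin I$. If $A_iv=0$, then (4.4) says that $A_i(w+u_j)+Q_i(v)\in K_i-A_iv_j/t_j$, and we pass to the limit. If $A_iv\ne0$, then $A_iv_j/t_j=\tau_jA_iv$ with $\tau_j\to\infty$. Hence $D^i=T_{K_i}(A_iv)$. This cone is invariant under translations along $A_iv$, so (4.4) again proves the claim.

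Finally, $\rho':=r_D(y)\le\rho+r(Au)\le c\rho$, with $c$ independent of $v$, $D$ and $w$. The choice of $d$ gives $y+\rho'Ad\in D$. Thus $w+u+\rho'd$ verifies (4.2) with a uniform constant.

(b) We show that $\kappa_2(F)\le\kappa\|e\|$. For $v=0$, (UL) implies (4.3) with this constant. Sequences with $\rho_j/\|z_j\|^2\to\infty$ are therefore handled as in Theorem 4.1. In the remaining case, we may assume that $\rho_j$ is comparable to $\|z_j\|^2$ and that $z_j/\|z_j\|\to v$. Then $v\in T$ and $\langle\mu,Av\rangle=0$. Take $\nu$ from Lemma 2.2.

Near $A^*\mu$, the polyhedron $T^*$ agrees with a cone having that vertex. Hence, if $\delta_j\downarrow0$ slowly enough,
$$A^*\mu_j-(1-\delta_j)A^*\mu\in T^*\quad\text{for large }j.$$
Since the linear system satisfies MSCQ, [5, Proposition 2.1] represents each $z^*\in T^*$ as $A^*\xi$ with $\xi\in K^*$ and $\|\xi\|\le\kappa\|z^*\|$. The displayed vectors thus equal $A^*\xi_j$ with $K^*\ni\xi_j\to0$.

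The multipliers $\nu_j:=(1-\delta_j)\nu+\xi_j\in K^*$ converge to $\nu$ and satisfy $A^*\nu_j=A^*\mu_j$. Therefore
$$\rho_j=\langle\nu_j,F(z_j)\rangle+\langle\mu_j-\nu_j,Q(z_j)\rangle\le\|\nu_j\|\|e\|\rho_j+o(\|z_j\|^2).$$
This gives $1\le\|\nu\|\|e\|\le\kappa\|e\|\|A^*\mu\|$. $\square$

Case (a) covers semidefinite blocks of order two. One block of order three destroys the conclusion.

**Example 4.3 (a semidefinite jet with (UL) but no subregular completion).** Let $K:=\mathbb R_+\times\mathbb S^2_+\times\mathbb S^3_+$, let $e$ consist of identities, and put
$$F(z):=\left(z_3,\ \begin{pmatrix}z_1&2z_2\\2z_2&z_3+4z_1^2\end{pmatrix},\ \begin{pmatrix}z_1&z_2&0\\z_2&z_3+z_1^2&z_1z_4\\0&z_1z_4&z_4^2\end{pmatrix}\right).$$
The cone $T=\{v\in\mathbb R^4\mid v_1,v_3\ge0,\ v_1v_3\ge4v_2^2\}$ is determined by the first two blocks. For $d:=(1,0,1,0)$, the first two blocks of $Ad$ are identities. Moving along $d$ therefore gives a uniform error bound for the first two blocks of the system $Aw+Q(v)\in T_K(Av)$. To obtain (UL), we check that they imply the third.

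- If $v_1=0$, the first two blocks of $Q(v)$ vanish. For each $\varepsilon>0$ we get $v+t(w+\varepsilon d)\in T$ for small $t>0$. Hence $A_3w$ is tangent to $\mathbb S^3_+$ at $A_3v$. Adding $Q_3(v)\succeq0$ preserves this.
- If $v_1,v_3>0$, the leading $2\times2$ block of $A_3v$ is positive definite. The third condition is just $v_4^2\ge0$.
- If $v_1>0=v_3$, then $v_2=0$. The third condition is $\begin{pmatrix}w_3+v_1^2&v_1v_4\\v_1v_4&v_4^2\end{pmatrix}\succeq0$. It follows from the first condition, $w_3\ge0$.

Now fix $\alpha>0$, and let $v_t:=(1,\sqrt t,4t,\alpha)\in T$ tend to $v:=(1,0,0,\alpha)$. Take Schur complements with respect to the upper left entries. The sets $K-Av_t/t$ converge to the set $D$ of triples $(\eta,H,H')$ with
$$\eta+4\ge0,\qquad H_{22}\ge0,\qquad\begin{pmatrix}H'_{22}+3&H'_{23}\\H'_{23}&H'_{33}\end{pmatrix}\succeq0.$$
With $s:=w_3+4$, the system $Aw+Q(v)\in D$ reads
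$$s\ge0,\qquad\begin{pmatrix}s&\alpha\\\alpha&\alpha^2\end{pmatrix}\succeq0.$$
Its solutions are given by $s\ge1$, whereas its residual at $s=0$ is at most $\alpha$. Thus (4.2) would require $\kappa\ge1/\alpha$ for every $\alpha>0$. No $C^2$ mapping with this jet satisfies MSCQ.

## 5. Nonlinear Programs with Dependent Equations

We now drop solidity and take $K=\{0\}^{\mathcal E}\times\mathbb R_-^{\mathcal I}$, with no assumption on the gradients. For an index set $J$, the symbols $G_J$, $A_J$, $Q_J$ and $K_J$ denote the corresponding components.

**Theorem 5.1 (completable jets in nonlinear programming).** *The jet $(A,Q)$ is completable if and only if both conditions below hold:*

**(a)** *$\langle\mu,Q(v)\rangle\le0$ for all $v\in T$ and $\mu\in K^*\cap\ker A^*$.*

**(b)** *There is $\bar\mu\in K^*\cap\ker A^*$, possibly zero, such that $J:=\mathcal E\cup\operatorname{supp}\bar\mu$ satisfies*
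$$Q_J(v)\in\operatorname{rge}A_J\quad\text{for all }v\in\ker A_J.$$

*In this case there is a completion of class $C^{2,1}$ satisfying MSCQ.*

Condition (a) is the necessary condition of [3]. By the Farkas and Hoffman lemmas, it is equivalent to (UL) here. Condition (b) is a second-order form of constant rank for the subsystem $J$, and is related to the constant rank of the subspace component in [1]. That condition is sufficient for MSCQ, whereas (b) is necessary and leaves the choice of $J$ free. If the equations are independent or absent, (b) holds with $\bar\mu=0$.

**Proof.** *Necessity.* Let a completion $G$ satisfy MSCQ with constant $\kappa$. For $v\in T$ there are feasible points $z_t=tv+O(t^2)$. For $\mu$ as in (a),
$$0\ge\langle\mu,G(z_t)\rangle=t^2\langle\mu,Q(v)\rangle+o(t^2),$$
which proves (a).

To prove (b), choose $z_j$ with the fewest active constraints among the feasible points of norm less than $1/j$. Along a subsequence, the active set is a fixed $J\supset\mathcal E$. By continuity and minimality,
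$$G_J=0\quad\text{on }\Omega\text{ near }z_j.\tag{5.1}$$
Put $A^j:=\nabla G_J(z_j)$. For large $j$, apply MSCQ at $z_j+tw$, use (5.1), and let $t\downarrow0$. This gives
$$\operatorname{dist}(w;\ker A^j)\le\kappa\operatorname{dist}(A^jw;K_J)\quad\text{for all }w.$$
Along a further subsequence, $\ker A^j$ converges to a subspace $L\subset\ker A_J$. The inequality passes to the limit and shows that
$$L=\ker A_J=\{w\mid A_Jw\in K_J\}.\tag{5.2}$$
Thus every inequality in $J$ holds as an equation on the linearized subsystem. Applying the Farkas lemma to each of them and summing, we obtain $\bar\mu\in K^*\cap\ker A^*$ that vanishes off $J$ and is positive on $J\cap\mathcal I$.

Given $v\in L$, choose $v_j\in\ker A^j$ with $v_j\to v$. For small $t$, MSCQ provides feasible points $z_j+tv_j+t^2w_{j,t}$, where $w_{j,t}$ has a bound independent of $j$. By (5.1), a cluster point $w_j$ as $t\downarrow0$ satisfies
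$$A^jw_j+\tfrac12\nabla^2G_J(z_j)(v_j,v_j)=0.$$
Letting $j\to\infty$ yields $Q_J(v)\in\operatorname{rge}A_J$.

*Sufficiency.* Put $L:=\ker A_J$. The multiplier $\bar\mu$ gives (5.2), so $T\subset L$. Apply (O1) with $W(z):=-A_J^+Q_J(\Pi_Lz)$, where $A_J^+$ is the pseudoinverse. This preserves (a), so we may assume that $Q_J$ vanishes on $L$.

Put $I:=\mathcal I\setminus J$ and define the $C^{2,1}$ completion
$$G_J(z):=A_Jz+Q_J(z),\qquad G_i(z):=A_iz+Q_i(z)-M\|z\|^3\quad(i\in I).$$
Below, $c$ denotes constants independent of $M$. We have $\|Q_J(z)\|\le c\|z\|\operatorname{dist}(z;L)$. Together with (5.2) and Hoffman's lemma, this gives $\operatorname{dist}(z;L)\le c\operatorname{dist}(G_J(z);K_J)$ near the origin. Also $G_J=0$ on $L$. By (O2), it remains to prove MSCQ for $G_I|_L$, and we may assume $I\ne\emptyset$.

Use the notation of Section 2 for the solid cone $\mathbb R_-^I$, with $e=(-1,\dots,-1)$ and $F:=(A_I+Q_I)|_L$. For small $z\in L$, put $\rho:=r(F(z))$ and $v:=\Pi_Tz$. Hoffman's lemma gives $\|z-v\|\le c(\rho+\|z\|^2)$.

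By (a) and the Farkas lemma, the affine system $Az'+Q(v)\in K$ is solvable. Its solutions lie in $L$, because $Q_J(v)=0$. Its residual at $z$ is at most $c(\rho+\|z\|\|z-v\|)$. Since the Hoffman constant does not depend on the right-hand side, some solution $z'$ satisfies
$$\|z'-z\|\le c(\rho+\|z\|^3),\qquad r(F(z'))\le\|Q_I(z')-Q_I(v)\|\le c(\|z\|\rho+\|z\|^3).$$
Choose $M\ge\max\{1,2c\}$. Whenever $\rho>M\|z\|^3$, these estimates give $\|z'-z\|\le2c\rho$ and $r(F(z'))\le(\frac12+o(1))\rho$. Now (2.1) and Lemma 2.3 prove MSCQ for $G_I|_L=F+M\|z\|^3e$. $\square$

**Example 5.2 (the rank condition does not follow from (UL)).** Consider the jet of
$$z_1z_2=0,\qquad z_2-z_1^2\le0,\qquad-z_2-z_1^2\le0.$$
Here $T=\mathbb R\times\{0\}$, and (a) holds. The set $J$ must consist of the equation alone or of all three constraints. In the first case $A_J=0$ but $Q_J\ne0$. In the second, $Q(1,0)=(0,-1,-1)\notin\operatorname{rge}A$. Hence the jet is not completable. It becomes completable if the equation is written as two inequalities, which may then receive different higher-order terms.

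The next example shows that $C^{2,1}$ cannot be improved to $C^3$. It uses the classical failure of Riesz interpolation for quadratic forms.

**Example 5.3 (no completion of class $C^3$ is subregular).** For $v\in\mathbb R^2$ put
$$a(v):=|v_1^2-v_2^2|,\qquad b(v):=\tfrac32\|v\|^2-2|v_1v_2|.$$
Then $a\le b$, because $\sqrt2<3/2$. In the variables $z=(v,y)\in\mathbb R^3$, consider the five polynomial inequalities expressing
$$a(v)\le y\le b(v),\qquad-v_1y\le0.$$
We have $T=\{y=0\}$, and $w=(0,a(v))$ solves $Aw+Q(v,0)\le0$. Thus (a) holds, and Theorem 5.1 provides a subregular $C^{2,1}$ completion.

Suppose that a $C^3$ completion satisfies MSCQ. Its last component is $-v_1y+R(v,y)+o(\|z\|^3)$ for a cubic form $R$. For every $v$ there are feasible points $t(v,0)+t^2w_t$ with $w_t$ bounded. Let $\eta$ be a cluster point of the last coordinate of $w_t$. Expanding the constraints gives
$$a(v)\le\eta\le b(v),\qquad R(v,0)\le v_1\eta.$$
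Applying this to $v$ and $-v$, we find $v_1a(v)\le R(v,0)\le v_1b(v)$ for $v_1>0$. Hence $R(v,0)=v_1q(v)$ for a quadratic form $q$ with $a\le q\le b$. In the standard basis the trace of $q$ is at least $2$. In the basis $(1,\pm1)/\sqrt2$ it is at most $1$, a contradiction.

Additional smoothness therefore places new restrictions on the *second-order* jet of a subregular system. For solid cones this stops at $C^{3,1}$: by Corollary 3.2(ii), a subregular completion of that class yields a polynomial one of degree at most four.

## 6. Applications to Graphical Derivatives of Normal Cone Mappings

Let $K$ be arbitrary and let (1.2) satisfy MSCQ. For $z^*\in N_\Omega(0)=T^*$, put
$$\mathcal K(z^*):=T\cap\{z^*\}^\perp,\qquad\mathcal M(z^*):=\{\mu\in K^*\mid A^*\mu=z^*\},$$
$$\psi(z^*,v):=\max_{\mu\in\mathcal M(z^*)}\langle\mu,Q(v)\rangle\quad\text{for }v\in\mathcal K(z^*).$$
According to [5, Corollary 5.4], $DN_\Omega(0,z^*)(v)$ is the union of the sets $\nabla^2\langle\mu,G\rangle(0)v+N_{\mathcal K(z^*)}(v)$ over the maximizing $\mu$. Equivalently (compare [10]),
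$$DN_\Omega(0,z^*)=\partial\big(\psi(z^*,\cdot)+\delta_{\mathcal K(z^*)}\big).\tag{6.1}$$
Indeed, each maximizer gives a smooth minorant touching at $v$, which proves one inclusion. By Lemma 2.2, the maximum may be restricted to $\|\mu\|\le\kappa\|z^*\|$. The subdifferential rule for compact maxima then gives the other.

We now determine the range of this formula. Part (i) is elementary, while part (ii) uses the completion theorem.

**Theorem 6.1 (realization of graphical derivatives).**

**(i)** *Fix $z^*\ne0$. The mappings $DN_\Omega(0,z^*)$ arising from systems (1.2) with MSCQ are exactly*
$$v\mapsto\partial\big(\tfrac12\|\cdot\|_\diamond^2\big)(v)-\gamma v+N_{\mathcal K}(v),$$
*where $\|\cdot\|_\diamond$ is a norm on $Z$, $\gamma\ge0$, and $\mathcal K\subset\{z^*\}^\perp$ is a closed convex cone.*

**(ii)** *Fix a subspace $T\subset Z$. A function $\psi\colon T^\perp\times T\to\mathbb R$ arises from a system with MSCQ and linearized cone $T$, and so gives all its graphical derivatives by (6.1), if and only if:*

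- *$\psi(\cdot,v)$ is concave and positively homogeneous for each $v$;*
- *for some $c$, each $\psi(z^*,\cdot)$ is a pointwise maximum of quadratic forms of Frobenius norm at most $c\|z^*\|$.*

**Proof.** (i) For large $\gamma$, the function
$$2\max\{\langle\mu,Q(v)\rangle\mid\mu\in\mathcal M(z^*),\ \|\mu\|\le\kappa\|z^*\|\}+\gamma\|v\|^2$$
is a compact maximum of positive definite forms, hence the square of a norm. Now use (6.1).

Conversely, let $\mathcal H$ be the convex hull of the matrices $\frac12(aa^\top-\gamma\operatorname{Id})$, where $a$ ranges over the dual unit ball of $\|\cdot\|_\diamond$. With $u:=\Pi_{\{z^*\}^\perp}z$, define
$$G(z):=(u,\langle z^*,z\rangle,uu^\top),\qquad K:=\Big\{(u,\eta,U)\ \Big|\ u\in\mathcal K,\ \eta+\max_{H\in\mathcal H}\langle H,U\rangle\le0\Big\},$$
where the first component lies in $\{z^*\}^\perp$. Then $K^*\cap\ker A^*=\{0\}$, so Robinson's constraint qualification holds. Moreover, $\mathcal K(z^*)=\mathcal K$ and $\mathcal M(z^*)=\{(0,1)\}\times\mathcal H$. Formula (6.1) gives the prescribed mapping.

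(ii) Necessity follows from Lemma 2.2 and from the fact that the graph of $\mathcal M$ is a convex cone. For sufficiency, consider the closed convex cone
$$\mathcal J:=\{(z^*,H)\in T^\perp\times\operatorname{Sym}(T)\mid\langle Hv,v\rangle\le\psi(z^*,v)\text{ for all }v\in T\}.$$
Let $K$ be the epigraph of $\operatorname{dist}(\cdot;\mathcal J^*)$, and put $e:=(0,0,1)\in\operatorname{int}K$. For $z=v+y$ with $v\in T$ and $y\in T^\perp$, set
$$Az:=(y,0,0),\qquad Q(z):=(0,vv^\top,0).$$
Let $S(v)\subset T^\perp$ be the nonempty compact convex set with support function $-\psi(\cdot,v)$. The residual
$$r(Ay+Q(v))=\max\{\langle z^*,y\rangle+\langle Hv,v\rangle\mid(z^*,H)\in\mathcal J,\ \|(z^*,H)\|\le1\}$$
vanishes for $y\in S(v)$. The second assumption gives
$$\operatorname{dist}(y;S(v))=\max_{\|z^*\|\le1}\big(\langle z^*,y\rangle+\psi(z^*,v)\big)\le\sqrt{1+c^2}\;r(Ay+Q(v)).$$
Since $S(0)=\{0\}$, we have $A^{-1}(K)=T$. Since $AT=\{0\}$, we have $\mathcal D(v)=\{K\}$. Thus (4.2) holds, and Theorem 4.1 supplies a subregular completion.

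Finally, $K^*$ is generated by the vectors $(z^*,H,-1)$ with $(z^*,H)$ in the unit ball of $\mathcal J$. The maximum over $\mathcal M(z^*)$ therefore equals the prescribed $\psi(z^*,v)$. $\square$

Part (ii) shows how much MSCQ adds to Robinson's constraint qualification. Under the latter, with $T$ a subspace, any multipliers for $z^*$ and $-z^*$ sum to zero. Hence $\psi$ must be linear in $z^*$ and quadratic in $v$.

## 7. Concluding Remarks

We have characterized the second-order jets of systems satisfying MSCQ or Robinson stability in two settings: arbitrary cones with $\operatorname{rge}A+\operatorname{span}K=E$, and arbitrary nonlinear programs. In these settings no stronger necessary condition can be stated in terms of the first two derivatives of $C^2$ data at the reference point. The upper Lipschitzian property of [5] is already complete for second-order cone systems, whereas semidefinite blocks and dependent equations each bring a further condition.

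Two questions are left open. The first is the combination of a general cone with dependent equations. The second is a pointbased description of the second-order jets that have a subregular completion of class $C^3$, which form a strictly smaller family by Example 5.3.
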